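# THE FINITE-MEMORY ADAPTIVE PATTERN RECOGNIZER: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The main theorem of Irani's 1965 report asserts that a certain finite-memory procedure selects a discriminant optimally at every stage, with an average risk that never rises. We show that both assertions are false. Hence no proof of the theorem as stated is possible, and we prove corrected statements instead.

Selecting a discriminant with the fewest errors on a sample is optimum under a conditional independence hypothesis. For laws with distinct losses and full support, optimality at all sample sizes forces this hypothesis. Without any such hypothesis, Irani's procedure with suitably randomized ties approaches the least possible risk. Both assertions then hold, with improvement until that least risk is reached, if one register is added and the output is chosen by a Bayes rule. This rule depends on the stage and on the joint law of the errors, known up to relabeling.

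## 1. INTRODUCTION

A pattern recognizer receives correctly classified patterns one at a time. After each it must choose one of $M$ given discriminants, although it can store only $\lambda<M$ observations. Irani (Ref. 1) proposed a procedure for this task, and his Theorem 4 claims that it is "adaptively optimum."

The argument rests on his Theorem 1, which says that it is always best to choose a discriminant with the fewest errors on the sample. He treats two discriminants first and then compares the $M$ discriminants in pairs. The last step is invalid, because the errors of a third discriminant can reveal which of the first two is better.

For instance, suppose that one of three discriminants always disagrees with the other two and is wrong with probability $3/5$. A single observation identifies it, so it can always be avoided. Counting errors selects it with probability $2/5$.

Our aim was a simpler proof of Irani's Theorem 4 at full strength. This example rules that out. We give short proofs of what survives, first by restricting the law of the errors and then by changing the output of the procedure. No result of Ref. 1 is used.

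## 2. BACKGROUND

Optimality of the natural selection rule under symmetry goes back to Bahadur and Goodman (Ref. 2) and Eaton (Ref. 3). Our Theorem 1 uses their device of exchanging two labels, and we claim no novelty for the method. Bühlmann and Huber (Ref. 4) and Huber (Ref. 5) study when ranking by total score is optimum in a tournament. Their results are the closest analogues of Theorems 1 and 2 that we know. The Rasch model (Ref. 6) plays the part here that the Bradley–Terry model plays there. Lauritzen (Ref. 7) relates Rasch models to semigroup characters, which also appear in our proof of Theorem 2.

Loog, Viering and Mey (Ref. 8) show, for several losses, that minimizing empirical risk can do worse with more data. Bousquet et al. (Ref. 9) convert any classification learner into a monotone one, without a memory limit. They also prove that the least-error rule with random ties is monotone for certain classes in which exactly one member is right on each observation. That case is covered by Theorem 1.

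Our Theorem 4 combines two familiar ideas. The first is that additional evidence cannot raise a Bayes risk (Good, Ref. 10). The second is that long runs of successes reveal a success probability (Erdős and Rényi, Ref. 11), an idea used for finite-memory testing by Cover (Ref. 12). We know of no earlier correction of Ref. 1.

## 3. THE MATHEMATICAL STRUCTURE

Number the discriminants $1,\dots,M$. The *error vector* of an observation is $v\in\{0,1\}^M$, where $v_i=1$ if discriminant $i$ misclassifies it. As in the proofs of Ref. 1, decisions are based on error vectors.

Irani takes as known the probabilities of the error events and their intersections, his class $\{A_k\}$, but not their assignment to the discriminants. By inclusion–exclusion, this amounts to knowing a law $Q$ on $\{0,1\}^M$ up to relabeling. Put
$$\ell_i=Q(v_i=1),\qquad \ell^*=\min_i\ell_i .$$
For a permutation $\pi$, define $(\pi v)_{\pi(i)}=v_i$ and $Q_\pi(v)=Q(\pi v)$. An unknown $\pi$ is drawn uniformly. Given $\pi$, the error vectors are independent with law $Q_\pi$, and discriminant $i$ has loss $L(i)=\ell_{\pi(i)}$.

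Every $Q$ arises from densities and linear discriminants. Let discriminant $i$ assign $\omega\in\mathbb R^M$ to class A if and only if $\omega_i>0$. Draw $v$ from $Q_\pi$ and the true class by a fair coin. Then draw $\omega$ uniformly from the part of $[-1,1]^M$ that gives error vector $v$.

A *decision function* selects a discriminant $d$ from the available information, possibly at random. Its *average risk* is $E\,L(d)$. It is *optimum* if no decision function of the same information has smaller average risk.

For a sample $s=(v^1,\dots,v^m)$, put
$$N_i(s)=\sum_t v_i^t,\qquad Q_\pi(s)=\prod_tQ_\pi(v^t),\qquad G_i(s)=\sum_\pi \ell_{\pi(i)}Q_\pi(s).$$
A rule that selects $i$ with probability $\delta(i\mid s)$ has average risk
$$\frac1{M!}\sum_s\sum_i\delta(i\mid s)\,G_i(s).$$
It is therefore optimum if and only if it selects only minimizers of $G_i(s)$. A *least-error rule* selects only minimizers of $N_i(s)$.

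## 4. THEOREMS AND USEFUL RESULTS

For a pair $i\ne j$, write an error vector as $(v_i,v_j,u)$, where $u$ lists the other coordinates.

**Condition (P).** For each pair $i\neq j$ there are $a,b\ge0$ and a probability distribution $g$ such that
$$Q(1,0,u)=a\,g(u),\qquad Q(0,1,u)=b\,g(u)\qquad\text{for all }u.$$

In words: given that exactly one of two discriminants errs, which one it is does not depend on the errors of the rest.

The condition always holds for $M=2$, the case on which Irani's argument is built. It holds when the error events are independent, disjoint or nested, and when exactly one discriminant is right on each observation. It also holds for laws of Rasch type, $Q(v)=h(\sum_i v_i)\prod_i t_i^{v_i}$. It is preserved by relabeling and by conditioning on $v$ being nonconstant.

**Theorem 1.** *If $Q$ satisfies (P), every least-error rule is optimum at every sample size. Its average risk does not increase with the sample size.*

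**Proof.** Suppose $N_i(s)\le N_j(s)$. Let $s$ contain $\mu$ vectors of the form $(1,0,u)$ and $\nu$ of the form $(0,1,u)$, so that $\mu\le\nu$. Let $\tau$ exchange $i$ and $j$, and pair each $\pi$ with $\pi\tau$.

Take $a,b$ from (P) for $Q_\pi$. Then $\ell_{\pi(j)}-\ell_{\pi(i)}=b-a$. For a common factor $K\ge0$, and with $0^0=1$,
$$Q_\pi(s)=Ka^\mu b^\nu,\qquad Q_{\pi\tau}(s)=Kb^\mu a^\nu .$$
The pair therefore contributes to $G_j(s)-G_i(s)$ the amount
$$K(ab)^\mu(b-a)(b^{\nu-\mu}-a^{\nu-\mu})\ge0 .$$
Thus a minimizer of $N_i(s)$ minimizes $G_i(s)$. The second assertion follows because a rule for $m+1$ observations may ignore the last one. ∎

**Theorem 2.** *Let $M\ge3$, let the $\ell_i$ be distinct, and let $Q(v)>0$ for every nonconstant $v$. If the least-error rule with uniformly broken ties is optimum at every sample size, then $Q$ satisfies (P).*

**Remark.** Among such laws, the hypothesis of Theorem 1 cannot be weakened. Theorem 2 is not needed later. Its proof uses the Dedekind–Artin lemma: distinct homomorphisms from a monoid into the multiplicative group of a field are linearly independent over that field (Ref. 13, Chapter VI, §4).

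**Proof.** Fix $i\ne j$. Let $\mathcal S$ be the set of samples of nonconstant vectors with $N_i=N_j=\min_hN_h$, including the empty sample. It is a monoid under concatenation, and each $Q_\pi$ is a homomorphism from $\mathcal S$ into the positive reals. Optimality gives $G_i=G_j$ on $\mathcal S$, that is,
$$\sum_\pi(\ell_{\pi(i)}-\ell_{\pi(j)})\,Q_\pi=0\quad\text{on }\mathcal S .$$
By the lemma, the coefficients of those $\pi$ with $Q_\pi=Q$ on $\mathcal S$ sum to zero. The identity is one of them, and its coefficient is nonzero. Hence another, $\sigma$, has a coefficient of the opposite sign.

Put $f=Q_\sigma/Q$ on nonconstant vectors, and let $w$ have zeros exactly at $i$ and $j$.

- The sample $(w)$ lies in $\mathcal S$, so $f(w)=1$.
- If $v_i=v_j$, then $(v,w)\in\mathcal S$, so $f(v)=1$.
- If $v=(1,0,u)$ and $v'=(0,1,u')$, then $(v,v',w)\in\mathcal S$, so $f(v)f(v')=1$.

Consequently there is $\kappa>0$ with
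$$Q_\sigma(v)=\kappa^{v_i-v_j}Q(v)\quad\text{for all nonconstant }v. \tag{1}$$
Here $\kappa\ne1$, since the mean of $v_i-v_j$ has opposite signs under $Q$ and $Q_\sigma$.

Let $\beta_h>0$ be the $Q$-probability of the $h$th unit vector. By (1),
$$\beta_{\sigma(i)}=\kappa\beta_i,\qquad \beta_{\sigma(j)}=\beta_j/\kappa,\qquad \beta_{\sigma(h)}=\beta_h\quad(h\ne i,j).$$
Since $\sigma$ only rearranges the $\beta_h$, we get $\beta_j=\kappa\beta_i\ne\beta_i$. The pair was arbitrary, so all the $\beta_h$ are distinct. The last display now forces $\sigma$ to be the exchange of $i$ and $j$. Then (1) gives $Q(0,1,u)=\kappa\,Q(1,0,u)$ for all $u$, which is (P). ∎

## 5. DESCRIPTION OF THE PROBLEM

**A.** The information memory has $\lambda$ units, where $2\le\lambda<M$. As in Ref. 1, there are also a few registers for discriminants and counts, and a count may be any nonnegative integer.

**B.** Irani discards observations on which all discriminants agree. Accordingly, $Q$ is from now on carried by nonconstant vectors. This conditioning changes all losses by the same increasing affine map, so it affects no comparison of risks.

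**C.** Ties among least-error discriminants are broken with fresh randomness, by a rule that depends only on the tied set. Each member is chosen with probability at least $1/M$. Irani's scan through the discriminants has these properties if it is cyclic and starts at a uniformly random point.

**D.** Stage $k$ begins when the $k$th observation is stored. Let $Z_k$ be the contents of the memory and registers at that moment. Let $T_k$ be what is carried to the next stage, including the discriminant just selected. Thus $Z_{k+1}=(T_k,v^{k+1})$.

**E.** We call selections $d_1,d_2,\dots$ *adaptively optimum* if the following hold for every $k$.

(i) The selection $d_k$ is an optimum decision function of $Z_k$.

(ii) Let $H$ be any event of positive probability determined by $T_k$, and put $R_j=E[L(d_j)\mid H]$. Then $R_{k+1}\le R_k$. Moreover, $R_j<R_k$ for all sufficiently large $j$, unless $R_k$ already equals $\ell^*$.

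These are the two assertions of Irani's Theorem 4, with risks computed for the actual process. His second assertion says that the next stage does better, or else does equally well while a later stage does better. He indexes the risks by retained counts, and the event $H$ allows any such conditioning. The exception $R_k=\ell^*$ is unavoidable. Our counterexample to (ii) does not depend on the choice of conditioning, since it violates the averaged inequality $E\,L(d_{k+1})\le E\,L(d_k)$.

## 6. RESULT OF THE INVESTIGATION

Assume A–D. Let $y_k$ be the selection made at stage $k$ by Irani's procedure, which is described in Section 6.1.

**Theorem 3.** *Irani's Theorem 4 is false. More precisely:*

*(a) If $Q(1,0,\dots,0)=3/5$ and $Q(0,1,\dots,1)=2/5$, then $y_k$ violates (i) at every stage $k\geq1$.*

*(b) For the same law and $\lambda\ge3$, we have $E\,L(y_3)>E\,L(y_2)$, which violates (ii).*

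*(c) No decision function of the first observation is optimum for all $Q$.*

*(d) For some law satisfying (P), $y_{\lambda+1}$ violates (i).*

**Theorem 4.** *Let $Q$ be any law on the nonconstant vectors, and break ties as in C. Run Irani's procedure with one additional register, which holds the latest output and is included in $T_k$ and $Z_{k+1}$. At stage $k$, output a discriminant*
$$d_k\in\operatorname*{arg\,min}_i E[L(i)\mid Z_k].$$
*Then $d_1,d_2,\dots$ are adaptively optimum, and*
$$\ell^*\le E\,L(d_k)\le E\,L(y_k)\longrightarrow\ell^* .$$

**Remarks.**

1. The output rule of Theorem 4 depends on $Q$ and $k$, but not on $\pi$. Irani also treats $Q$ as known, but concludes that the optimum rules do not use it. Theorem 3(c) shows that this conclusion must be given up. We make no claim about the cost of computing $d_k$.

2. Under (P), Theorem 1 shows that the unmodified procedure satisfies (i), with nonincreasing average risk, through stage $\lambda$. By Theorem 3(d), assertion (i) can fail at the very next stage.

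### 6.1 The Adaptive Procedure and the Proofs of the Theorems

Irani's procedure keeps its current selection in a register $y$ and has three modes.

**Mode 1.** For $k\le\lambda$, all observations are stored, and $y$ is a least-error discriminant for them.

At stage $\lambda$, let $\rho$ be the error count of $y$. Delete one observation, choosing one on which $y$ errs if $\rho>0$. The remaining $\lambda-1$ observations form the *window*, in which each later observation displaces the oldest. If $\rho\ge2$, enter Mode 2 with $\alpha=\rho-1$. Otherwise enter Mode 3 with $z=y$ and $\alpha=\gamma=\lambda-\rho$.

**Mode 2.** Let $\rho$ be the least error count on the updated window. If $\rho<\alpha$, replace $y$ by a least-error discriminant for the window and set $\alpha=\rho$. If $\rho=\alpha$, make this replacement with some fixed probability. If $\rho=0$, go on to Mode 3 with $z=y$ and $\alpha=\gamma=\lambda-1$.

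**Mode 3.** Call $z$ the *challenger*, $\gamma$ its *score*, and $\alpha$ the *record*.

- If $z$ is right on the new observation, increase $\gamma$ by one. If now $\gamma>\alpha$, set $y=z$ and $\alpha=\gamma$.
- If $z$ is wrong, replace it by a least-error discriminant for the window. Set $\gamma$ equal to the number of window observations on which the new challenger is right.

In the last step Ref. 1 uses the window as it stood before the new observation. The proofs below also hold with the updated window.

**Proof of Theorem 3.**

(a) Call discriminant $\pi^{-1}(1)$ *odd*. Its loss is $3/5$, and every other loss is $2/5$. Since $M\ge3$, the newest error vector identifies it. The optimum risk is therefore $2/5$ at every stage, whereas
$$E\,L(y_k)=\tfrac25+\tfrac15\,P(y_k\text{ is odd}). \tag{2}$$
With probability $(2/5)^k$, the odd discriminant alone is right on each of the first $k$ observations. It is then selected throughout Mode 1. If $k\ge\lambda$, the procedure passes directly to Mode 3 with it as challenger, and it is not replaced through stage $k$. Thus (2) exceeds $2/5$.

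(b) At stage 2 the odd discriminant is selected if it was right twice. If it was right once, all $M$ discriminants tie, and the choice is independent of $\pi$. At stage 3 it is selected exactly when it was right at least twice. Since $M\ge4$,
$$P(y_2\text{ is odd})=\frac4{25}+\frac{12}{25M}\le\frac{35}{125}<\frac{8+36}{125}=P(y_3\text{ is odd}).$$
Now apply (2).

(c) Interchange $3/5$ and $2/5$. The same error vectors occur, but the odd discriminant is now the unique best one. An optimum rule must always select it under this law, and never under the law in (a).

(d) Let $Q$ be uniform on the unit vectors other than the first. The error events are disjoint, so (P) holds. One discriminant has loss $0$, and the others have loss $1/(M-1)$.

With positive probability, the first $\lambda$ observations are all errors of the same discriminant, the resulting tie selects an imperfect $y_\lambda$, and $y_\lambda$ errs on the next observation. Mode 3 then keeps $y_{\lambda+1}=y_\lambda$.

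So with positive probability $y_{\lambda+1}$ errs on the newest observation. Whenever it does, its loss is $1/(M-1)$. Replacing it on that event by a uniformly random discriminant, whose mean loss is $1/M$, strictly lowers the average risk. ∎

**Note.** The proofs of (a)–(c) also apply when ties are broken in a fixed order. Nor is it essential that several discriminants agree almost surely. At a fixed stage, the risk of a fixed rule is a polynomial in the numbers $Q(v)$. Hence (b), and (a) at any given stage, persist for all nearby laws. These include laws with distinct losses and full support on the nonconstant vectors.

**Proof of Theorem 4.** We first show that $E\,L(y_k)\to\ell^*$. Condition on $\pi$, and assume that the losses are not all equal, since otherwise this is trivial.

Call a discriminant *best* if its success probability is $q=1-\ell^*$. Let $q'<q$ be the largest success probability among the others. Fix $\theta\in(q',q)$. For $k>\lambda$, define the integer $n\ge1$ by
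$$\theta<k\theta^n\le1 .$$
As $k\to\infty$, we have $kq'^{\,n}\to0$ and $kq^n/n\to\infty$. Let $F_k$ be the event that after stage $k$ the procedure is in Mode 3 with $\alpha\ge\lambda+n$.

*A high record is unlikely to belong to an inferior discriminant.* Every score starts at $\lambda$ or less, and so does the record. On $F_k$, therefore, $y_k$ has been right on $n$ consecutive observations. A union bound gives
$$P(F_k,\ y_k\text{ is not best})\le Mkq'^{\,n}\to0 .$$

*A high record is likely.* Fix a best discriminant $c$. Divide the observations after the $\lambda$th into blocks of length $2\lambda+n$. Given any history before a block, consider the following course of events in it.

1. With probability $q^{\lambda-1}$, $c$ is right on the first $\lambda-1$ observations. These fill the window, so the procedure is now in Mode 3.
2. If the challenger is best, skip this step. Otherwise, with probability at least $q-q'$, the next observation has $c$ right and the challenger wrong. Since $c$ has no errors in the window, it then becomes the challenger with probability at least $1/M$.
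3. With probability $q^{\lambda+n}$, the challenger, now a best one, is right on the next $\lambda+n$ observations. The record is then at least $\lambda+n$.

This course has conditional probability at least $\varepsilon q^n$, where $\varepsilon=(q-q')q^{2\lambda}/M$. Mode 3 is never left, and the record never falls. Hence
$$1-P(F_k)\le\exp\left(-\varepsilon q^n\left\lfloor\frac{k-\lambda}{2\lambda+n}\right\rfloor\right)\to0 .$$
Thus $y_k$ is best with probability tending to one. Averaging over $\pi$ gives $E\,L(y_k)\to\ell^*$.

*Adaptive optimality.* The conditional risk of any decision function $\delta$ of $Z_k$ is an average of the numbers $E[L(i)\mid Z_k]$. So
$$E[L(d_k)\mid Z_k]\le E[L(\delta)\mid Z_k]. \tag{3}$$
This proves (i). Taking $\delta=y_k$ gives $E\,L(d_k)\le E\,L(y_k)$.

Both $d_k$ and $H$ are determined by $Z_{k+1}$. Applying (3) at stage $k+1$ with $\delta=d_k$, and averaging over $H$, gives $R_{k+1}\le R_k$. Finally, since $L(d_j)\ge\ell^*$,
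$$0\le R_j-\ell^*\le\frac{E\,L(d_j)-\ell^*}{P(H)}\le\frac{E\,L(y_j)-\ell^*}{P(H)}\to0 .$$
If $R_k>\ell^*$, it follows that $R_j<R_k$ for all large $j$. This proves (ii). ∎

## 7. ILLUSTRATIVE EXAMPLE

Take $M=4$, $\lambda=3$, and the law of Theorem 3(a). Equation (2) gives the following exact average risks, where stage 0 is a blind choice.

| Stage | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Irani's selection $y_k$ | 0.45 | 0.48 | 0.456 | 0.4704 |
| Corrected selection $d_k$ | 0.45 | 0.40 | 0.40 | 0.40 |

Throughout Mode 1, the original procedure does worse than a blind choice.

Irani's own example uses thresholds on a line to detect a signal in Gaussian noise. It does not satisfy (P). When two thresholds disagree, a third lying above both agrees with the upper one, and so reveals which of the two erred. The convergence in Theorem 4 still applies if ties are broken as in C. This is consistent with the downward trend he reports from simulation.

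## 8. CONCLUSIONS

Irani's main theorem is false as stated, and no rule that ignores the law of the errors can be optimum for all laws, even at the first stage. Under (P), the optimality of counting errors on a sample follows from a single exchange of labels. For arbitrary laws, his procedure with ties randomized as in C converges to the least risk. One more register and a Bayes output rule, depending on the law and the stage, make it adaptively optimum.

We have not determined whether, under (P), the average risk of the unmodified procedure is nonincreasing beyond stage $\lambda$.
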